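\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\fr}{fr}

\title{Tight Bounds for Learning One Convolutional Filter\\ with Overlapping Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
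\maketitle

\begin{abstract}
We determine the statistical query (SQ) complexity of learning a one-hidden-layer convolutional ReLU network with a single filter, arbitrarily overlapping patches and unknown output weights, from Gaussian inputs and labels with zero-mean noise. For a $k\times k$ filter with stride one the answer is $2^{\Theta(k/\log k)}$, up to factors polynomial in the input size and the inverse accuracy. We find the exponent up to a constant for every stride and every number of channels. For one-dimensional filters of length $k$ the answer is $2^{\widetilde\Theta(\sqrt k)}$. The upper bounds are running times of proper learners that need no conditioning assumption. Earlier worst-case guarantees for this architecture required either non-negative output weights or a stride exceeding half the filter length, and earlier lower bounds required many filters. Both sides of our result come from an uncertainty principle for the spectrum of the filter.
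\end{abstract}

\section{Introduction}

Weight sharing is among the most common restrictions placed on neural networks, and it is natural to ask whether it makes them easier to learn. The simplest test case slides one filter over the input, applies a ReLU, and takes a linear combination of the results. Learning this model is NP-hard for worst-case data \cite{BG17}, so attention has turned to Gaussian and other symmetric inputs. Efficient algorithms are known when the patches are disjoint \cite{BG17,DLT18,CG19}, when the output layer is an average \cite{GKM18}, and when adjacent patches share less than half of their coordinates \cite{DG18}. The general case, which includes stride one with both layers unknown, has remained open even for Gaussian inputs.

\paragraph{Our Results.}
We settle this case for Gaussian inputs with an algorithm and a matching lower bound. Suppose the input has $n$ coordinates and the filter has side length $k$, stride $s$, and $r$ entries in total (counting channels). Let $q=k/s$ be the \emph{overlap}, and set
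\begin{equation}\label{eq:Lambda}
\Lambda=\frac{q}{\log(2+q/\log r)}.
\end{equation}
As in \cite{GKM18}, labels may be noisy as long as their conditional mean is the target network.

\begin{theorem}[informal]\label{thm:inf-upper}
Every single-filter ReLU network, with arbitrary signed output weights, can be properly learned to error $\epsilon$ under $\mathcal N(0,I_n)$ in time $\poly(n/\epsilon)\cdot 2^{O(\Lambda)}$.
\end{theorem}

In particular, the running time is polynomial whenever $q=O(\log n)$. With signed output weights, polynomial time was previously known for $q<2$.

\paragraph{Statistical Queries.}
An SQ algorithm \cite{Kea98} sees the data only through expectations, each reported up to some tolerance. The algorithm of Theorem~\ref{thm:inf-upper} is of this kind, and we show that it is optimal among such algorithms.

\begin{theorem}[informal]\label{thm:inf-lower}
For images of two or more dimensions, any SQ algorithm that learns single-filter ReLU networks to error $1/\poly(q)$ under $\mathcal N(0,I_n)$ needs $2^{\Omega(\Lambda)}$ queries or tolerance $2^{-\Omega(\Lambda)}$.
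\end{theorem}

For a $k\times k$ filter with stride one and $\poly(k)$ channels we have $\Lambda=\Theta(k/\log k)$. Such a filter is therefore SQ learnable in time $\poly(n/\epsilon)$ exactly when $k=O(\log n\log\log n)$. The complexity is governed by the side length of the filter rather than its area.

In one dimension, Theorem~\ref{thm:inf-lower} still holds if $r\ge q^2$. When $r<q^2$ the complexity is instead $2^{\widetilde\Theta(\sqrt r)}$, up to a factor $\poly(n)$, at error $1/\poly(r)$ (Corollary~\ref{cor:1d-lower} and Theorem~\ref{thm:1d-upper}).

\paragraph{Our techniques.}
Write $w^{(j)}$ for the filter $w$ moved $j$ steps along one axis. Our hard networks are multiples of
\[
\sum_{z\in\{0,1\}^m}(-1)^{|z|}\relu\big(w^{(|z|)}\cdot x\big).
\]
Parity-weighted sums of neurons were used by Goel et al.\ \cite{GGJ20} for fully connected networks. There the weight vectors differ by sign flips, and all low-degree Hermite components cancel exactly. A convolutional layer offers only translations. Distinct translates of a filter are linearly independent, so not even the linear component can cancel. We show that all components of degree at most $T$ can nevertheless be made as small as $e^{-\Omega(q/\log T)}$, while the norm of the network stays inverse polynomial. The output weights above pass only high frequencies, and we design a filter for which a sum of $T$ frequencies is very rarely high.

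The algorithm rests on a converse. For \emph{every} filter, every frequency is a sum of $O(T)$ frequencies at which the product of the filter's Fourier coefficients is at least $r^{-O(T)}e^{-O(q/\log T)}$. We prove this with the Poisson inequality and the Cauchy--Davenport theorem. These products can be read from a Hermite tensor of order $O(T)$, and we recover the filter from their ratios. The cost is $r^{O(T)}e^{O(q/\log T)}$, and optimizing over $T$ gives \eqref{eq:Lambda}. In both arguments, $\log T$ counts the dyadic frequency bands among which the length of the filter must be shared.

\paragraph{Label Noise and Gradient Descent.}
Against arbitrary statistical queries, our lower bound uses noisy labels. Against inner product queries it holds for exact labels. It therefore applies to gradient descent on the square loss of any student architecture, provided gradients are bounded and known only up to the stated tolerance. We make no claim about arbitrary queries with exact labels, or about algorithms outside the SQ model.

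\paragraph{Related Work.}
The closest result is that of Du and Goel \cite{DG18}, who learn both layers in polynomial time when $s\ge\lfloor k/2\rfloor+1$. They use the part of each patch that meets no other patch, and this part is empty for smaller strides. Goel, Klivans and Meka \cite{GKM18} allow every stride but fix the output layer to be an average. Both papers handle broad classes of symmetric distributions, whereas we use Gaussianity throughout.

Superpolynomial lower bounds for fully connected networks on Gaussian inputs appear in \cite{GGJ20,DKKZ20}. Kiani et al.\ \cite{KLL24} extend them to convolutional and other invariant architectures by symmetrizing the hard networks. Their exponents grow with the number of filters, and so give no superpolynomial bound for a single filter.

Several of our tools come from signal processing. Convolving pieces of many scales to obtain compact support and fast Fourier decay is a classical device; see Ingham \cite{Ing34}. The tensor that we use has the structure of a Volterra kernel of a Wiener--Hammerstein system \cite{DWSI16}. Our recovery step is a form of the frequency marching used to invert the bispectrum \cite{BBM18}. That method assumes that no Fourier coefficient vanishes, and our uncertainty principle replaces this assumption.

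\medskip
\noindent\textbf{Positive Results.}
If weight sharing is ignored, a bias-free network with $K$ patches can be learned in time $(nK/\epsilon)^{O(K)}$ \cite{DK23}. Recent work gives polynomial time when the output weights are also non-negative \cite{DDWZ26,Zhe26}. Filters can be estimated from first moments if an expected gradient is bounded away from zero \cite{YSCF26}. Theorem~\ref{thm:inf-lower} shows that, at large overlap, weight sharing cannot replace assumptions of this kind.

\section{Preliminaries}

We write $[q]=\{0,\dots,q-1\}$ and $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Logarithms are natural unless marked otherwise. For functions on $\R^n$, inner products and norms are those of $L_2(\mathcal N(0,I_n))$. The spatial dimension $D\ge1$ is fixed, hidden constants may depend on it, and $\be_1,\dots,\be_D$ is the standard basis. Running time counts arithmetic operations.

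We merge each cube of $s^D$ pixels, with all its channels, into one \emph{site} with $d$ coordinates. The stride becomes one and the filter has side $q=k/s$.\footnote{If $s$ does not divide the side lengths, pad the filter with zeros and the image with fresh Gaussian pixels. The algorithms then apply with $q=\lceil k/s\rceil$.} An input is thus indexed by $[N]^D\times[d]$ and a filter by $[q]^D\times[d]$, so that $n=dN^D$ and $r=dq^D$. We assume $r\ge2$. The translate $w^{(j)}\in\R^n$ of a filter has entries $w^{(j)}_{i,\iota}=w_{i-j,\iota}$ for $i-j\in[q]^D$, and is zero elsewhere.

\begin{definition}[Learning single-filter networks]
The class $\cC(N,q,d)$ consists of the functions
\[
f(x)=\sum_{j\in[N-q+1]^D}a_j\relu\big(w^{(j)}\cdot x+b\big),\qquad \|w\|_2=1,\quad\|a\|_1\le1,\quad|b|\le1.
\]
An example is a pair $(x,y)$ with $x\sim\mathcal N(0,I_n)$, $\Ex[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le1$. An algorithm \emph{learns} the class to error $\epsilon$ if, for every such distribution, it outputs $\tilde f$ with $\|\tilde f-f\|\le\epsilon$ with probability at least $2/3$. It is \emph{proper} if $\tilde f\in\cC(N,q,d)$.
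\end{definition}

\paragraph{The SQ model.}
A query is a function $\psi:\R^n\times\R\to[-1,1]$, and any number within the tolerance $\tau$ of $\Ex[\psi(x,y)]$ is a valid answer. An \emph{inner product query} is a function $g$ with $\|g\|\le1$, answered within $\tau$ of $\Ex[y\,g(x)]=\inn{f,g}$. A learner must succeed for all valid answers.

\paragraph{Hermite polynomials.}
We use the following standard facts; see \cite[Chapter 11]{OD14}. Let $H_t$ be the orthonormal Hermite polynomials. For unit vectors $u,v$,
\begin{equation}\label{eq:hermite}
\Ex[H_t(u\cdot x)H_\ell(v\cdot x)]=\mathbf 1[t=\ell]\,(u\cdot v)^t.
\end{equation}
Let $I=(I_1,\dots,I_\ell)$ be a sequence of coordinates in which coordinate $i$ occurs $t_i$ times, and put $H_I(x)=(\prod_i t_i!/\ell!)^{1/2}\prod_iH_{t_i}(x_i)$. Then $\|H_I\|\le1$, hypercontractivity gives $\|H_I\|_{L_4}\le3^{\ell/2}$, and
\begin{equation}\label{eq:hermite-tensor}
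\Ex[H_t(v\cdot x)H_I(x)]=\mathbf 1[t=\ell]\,v_{I_1}\cdots v_{I_\ell}.
\end{equation}
Write $\relu(\xi+b)=\sum_tc_t(b)H_t(\xi)$ and $c_t=c_t(0)$, so that $\sum_tc_t^2=1/2$. Appendix~\ref{app:norm} proves the next lemma.

\begin{lemma}\label{lem:coeff}
For even $t\ge2$ we have $c_t^2\ge1/(2\pi t^3)$. For all $t\ge2$ and $|b|\le1$ we have $\max\{|c_t(b)|,|c_{t+1}(b)|\}=\Omega(t^{-3/2})$.
\end{lemma}

\paragraph{Sumsets.}
We use the Cauchy--Davenport theorem \cite[Chapter 5]{TV06} in its iterated form. If $p$ is prime and $S\subseteq\Z_p$ is nonempty, then the sums of $L$ elements of $S$, with repetition allowed, take at least $\min\{p,L(|S|-1)+1\}$ values.

\section{A Nearly Orthogonal Family of Convolutional Networks}

The construction has two parameters. The first is the degree $T$ up to which Hermite components are suppressed, and the second is the order $m$ of the alternating sum.

\begin{assumption}[Parameters]\label{ass:param}
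We have $T=2^J$ for an integer $J\ge1$, the integer $m$ is a multiple of $2T$ with $80T\le m<q/(J+2)$, and $N\ge2q$.
\end{assumption}

\begin{definition}[The hard family]\label{def:family}
Let $X=\sum_{i=0}^{J+1}2^iB_i$, where the $B_i\sim\mathrm{Bin}(m2^{-i},1/2)$ are independent. Then $0\le X\le(J+2)m<q$. Let $h^0\in\R^{[q]}$ be the probability mass function of $X$, and let $h=h^0/\|h^0\|_2$.

Index a filter by its first spatial coordinate and by one of $d'=r/q$ remaining positions. For $u\in\{\pm1/\sqrt{d'}\}^{d'}$, let $w_u=h\otimes u$ and
\[
f_u(x)=\frac1{\sqrt q}\sum_{j=0}^m a^*_j\relu\big(w_u^{(j\be_1)}\cdot x\big),\qquad a_j^*=(-1)^j\binom mj2^{-m}.
\]
\end{definition}

Since $\|a^*\|_1=1$ and $m\le N-q$, each $f_u$ lies in $\cC(N,q,d)$. The output weights do not depend on $u$, so the lower bound holds even if they are given to the learner.

\begin{theorem}\label{thm:corr}
Under Assumption~\ref{ass:param}, $|\inn{f_u,f_v}|\le2^{-m/16}+|u\cdot v|^T$ for all $u,v$.
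\end{theorem}

\begin{proof}
Extend $h$ by zero and let $\mu(\theta)=|\sum_ih_i\chi(i\theta)|^2$. This is a probability density on $[-1/2,1/2]$, and its Fourier coefficients are the autocorrelations $\rho_l=\sum_ih_ih_{i+l}$. We have $w_u^{(j\be_1)}\cdot w_v^{(l\be_1)}=\rho_{j-l}\,(u\cdot v)$. By \eqref{eq:hermite},
\begin{equation}\label{eq:expansion}
\inn{f_u,f_v}=\frac1q\sum_{t\ge0}c_t^2E_t\,(u\cdot v)^t,\qquad E_t=\sum_{j,l}a_j^*a_l^*\rho_{j-l}^t.
\end{equation}
Let $\Theta=\theta_1+\dots+\theta_t$ be a sum of independent draws from $\mu$. Then $\rho_l^t=\Ex[\chi(l\Theta)]$, so
\begin{equation}\label{eq:Et}
E_t=\Ex\Big|\sum_ja_j^*\chi(j\Theta)\Big|^2=\Ex\big[\sin^{2m}(\pi\Theta)\big]\in[0,1].
\end{equation}
The terms of \eqref{eq:expansion} with $t>T$ therefore contribute at most $|u\cdot v|^T$ in absolute value. Since $\sum_tc_t^2=1/2$, it remains to show that $E_t\le2\cdot2^{-m/16}$ for $t\le T$.

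We first bound the tail of $\mu$. The variance of $X$ is $\frac m4\sum_{i=0}^{J+1}2^i\le mT\le m^2$. By Chebyshev's inequality, $h^0$ puts mass at least $3/4$ on at most $5m$ integers. Hence $\|h^0\|_2^2\ge1/(9m)$, and
\[
\mu(\theta)\le9m\prod_{i=0}^{J+1}\big(\cos^2(\pi2^i\theta)\big)^{m2^{-i}}.
\]
If $1/(8T)\le|\theta|\le1/2$, then $2^{-i-2}\le|\theta|\le2^{-i-1}$ for some $0\le i\le J+1$. For this $i$ we have $\cos^2(\pi2^i\theta)\le1/2$ and $m2^{-i}\ge2m|\theta|$. Thus $\mu(\theta)\le9m\,2^{-2m|\theta|}$ throughout this range.

Now let $\xi_i=|\theta_i|\cdot\mathbf 1[|\theta_i|\ge1/(8T)]$. The tail bound gives
\[
\Ex\big[2^{m\xi_i}\big]\le1+\int_\R9m\,2^{-m|\theta|}\,d\theta=1+\frac{18}{\log2}<2^5.
\]
For $t\le T$, Markov's inequality yields $\Prob[\sum_i\xi_i\ge1/8]\le2^{5T-m/8}\le2^{-m/16}$. Outside this event, $|\Theta|\le1/8+t/(8T)\le1/4$, and so $\sin^{2m}(\pi\Theta)\le2^{-m}$. By \eqref{eq:Et}, $E_t\le2\cdot2^{-m/16}$.
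\end{proof}

\begin{corollary}\label{cor:gamma}
Let $q$ be sufficiently large, $r\ge q^2$ and $N\ge2q$. There are $T,m$ satisfying Assumption~\ref{ass:param} such that, for independent uniform $u,v$,
\[
\gamma:=\big(\Ex_{u,v}\inn{f_u,f_v}^2\big)^{1/2}\le e^{-\Omega(\Lambda)}.
\]
\end{corollary}

\begin{proof}
Let $\lambda=2+q/\log r$, so that $\Lambda=q/\log\lambda$. Let $T$ be the largest power of two not exceeding $\min\{2\lambda^2,\,q/(1000\log q)\}$. Let $m$ be the largest multiple of $2T$ below $q/(J+2)$. Since $J+2\le5\log q$, we have $q/(J+2)\ge200T$, and hence $m\ge q/(2J+4)\ge100T$. So the assumption holds. Also $J=O(\log\lambda)$, which gives $m=\Omega(\Lambda)$.

The inner product $u\cdot v$ is an average of $d'$ independent signs, so $\Ex(u\cdot v)^{2T}\le(2T-1)!!/(d')^T\le(T/d')^T$. Theorem~\ref{thm:corr} then gives
\[
\gamma\le2^{-m/16}+e^{-T\Delta/2},\qquad\Delta=\log(d'/T).
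\]
From $r\ge q^2$ we get $d'\ge\sqrt r\ge q$, and in particular $\Delta\ge1$. We check that $T\Delta=\Omega(\Lambda)$.

If $2\lambda^2\le q/(1000\log q)$, then $T\ge\lambda^2$. Since $\log d'=\Delta+\log T\le2\Delta\sqrt T$, we get $T\Delta\ge\frac12\lambda\log d'\ge\frac14\lambda\log r\ge q/4$. Otherwise $\log\lambda=\Omega(\log q)$, and $T\Delta\ge T\ge q/(2000\log q)=\Omega(\Lambda)$.
\end{proof}

Small correlations imply hardness only if the networks are not themselves close to zero. The components of very high degree ensure this, as we show in Appendix~\ref{app:norm}.

\begin{theorem}\label{thm:norm}
Under Assumption~\ref{ass:param}, $q^{-4}/15\le\|f_u\|\le1$ for every $u$.
\end{theorem}

We can now prove the main lower bound. Its hypothesis $r\ge q^2$ is automatic when $D\ge2$.

\begin{theorem}\label{thm:lower}
There are constants $\kappa>0$ and $q_0$ with the following property. Let $q\ge q_0$, $r\ge q^2$ and $N\ge2q$. Then no algorithm learns $\cC(N,q,d)$ to error $q^{-4}/30$ with at most $e^{\kappa\Lambda}$ statistical queries of tolerance $e^{-\kappa\Lambda}$. The same holds for inner product queries, even when $y=f(x)$.
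\end{theorem}

\begin{proof}
Take the family of Corollary~\ref{cor:gamma}, with $\gamma\le e^{-\kappa_0\Lambda}$, and let $\kappa=\min\{\kappa_0/4,1/10\}$. If $|f_u(x)|>1$, then one of at most $q$ standard Gaussian preactivations exceeds $\sqrt q$. This has probability at most $\eta=qe^{-q/2}$. Since $\Lambda\le q/\log2$, we have $e^{-\kappa\Lambda}\ge6\sqrt\eta$ for large $q$. By Theorem~\ref{thm:norm}, Lemma~\ref{lem:sq} below applies with $\epsilon=q^{-4}/30$. It bounds the success probability by
\[
4e^{-\kappa_0\Lambda/4}+300q^8e^{-\kappa_0\Lambda}.
\]
This tends to zero as $q$ grows, because $\Lambda\ge q/\log(2+q)$.
\end{proof}

\begin{corollary}\label{cor:1d-lower}
Let $D=1$ and $N\ge2q$, and let $r<q^2$ be sufficiently large. In both models of Theorem~\ref{thm:lower}, learning $\cC(N,q,d)$ to error $r^{-2}/30$ requires $e^{\Omega(\sqrt r/\log r)}$ queries or tolerance $e^{-\Omega(\sqrt r/\log r)}$.
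\end{corollary}

\begin{proof}
Merge consecutive sites in groups of $s_1=\lceil\sqrt{q/d}\,\rceil$. This gives $d_1=ds_1\ge\sqrt r$ and $q_1=\lfloor q/s_1\rfloor$, where $\lfloor\sqrt r/2\rfloor\le q_1\le\sqrt r$. In particular $d_1q_1\ge q_1^2$. The hard networks for these parameters use shifts of at most $q$ original sites, so they lie in $\cC(N,q,d)$ once their filters are padded with zeros. Unused input coordinates do not affect the proof of Theorem~\ref{thm:lower}, and it gives the exponent $\Omega(q_1/\log q_1)$.
\end{proof}

\section{SQ Lower Bounds}

The passage from small correlations to hardness is standard \cite{Szo09,FGR17}, and we include the version that we need. To handle arbitrary queries we follow \cite{GGJ20}: when labels are random signs with a prescribed mean, every query reduces to an inner product. Our networks are unbounded, so we define the \emph{sign labels} of $f$ as follows. If $|f(x)|\le1$, then $y\in\{\pm1\}$ has mean $f(x)$. Otherwise $y=f(x)$. These labels have conditional mean $f$ and conditional variance at most one.

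\begin{lemma}\label{lem:sq}
Let $(f_u)$ be a finite family with $2\epsilon\le\|f_u\|\le1$ and $\Prob[|f_u(x)|>1]\le\eta$, and let $\gamma^2=\Ex_{u,v}\inn{f_u,f_v}^2$. Suppose a learner makes $Q$ queries of tolerance $\tau\ge6\sqrt\eta$, which are either inner product queries on exact labels or arbitrary queries on sign labels. There is a valid oracle for which, over uniform $u$, the learner achieves $\|\tilde f-f_u\|\le\|f_u\|/2$ with probability at most $4Q\gamma/\tau^2+\gamma/(3\epsilon^2)$.
\end{lemma}

\begin{proof}
Fix $g$ with $\|g\|\le1$ and put $s_u=\inn{g,f_u}$. Applying Cauchy--Schwarz twice,
\[
(\Ex s_u^2)^2=\inn{g,\Ex[s_uf_u]}^2\le\Ex_{u,v}\big[s_us_v\inn{f_u,f_v}\big]\le\gamma\,\Ex s_u^2.
\]
Hence $\Ex_u\inn{g,f_u}^2\le\gamma$.

We give each query a default answer that does not depend on $u$. For an inner product query $g$ it is zero. For an arbitrary query $\psi$, let
\[
g_0(x)=\tfrac12\big(\psi(x,1)+\psi(x,-1)\big),\qquad g(x)=\tfrac12\big(\psi(x,1)-\psi(x,-1)\big),
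\]
and let the default be $\Ex[g_0]$. Where $|f_u|\le1$ we have $\Ex[\psi(x,y)\mid x]=g_0+gf_u$. Elsewhere the two sides differ by at most $2+|f_u|$. So $\Ex[\psi]$ is within $3\sqrt\eta\le\tau/2$ of $\Ex[g_0]+\inn{g,f_u}$. In both cases the default is valid unless $|\inn{g,f_u}|>\tau/2$, which happens for at most a $4\gamma/\tau^2$ fraction of $u$.

The oracle returns the default whenever it is valid, and the true value otherwise. Fix the learner's randomness and run it on default answers. The resulting queries and hypothesis $\tilde f$ do not depend on $u$, and the real run agrees with this one except with probability $4Q\gamma/\tau^2$. If $\|\tilde f-f_u\|\le\|f_u\|/2$, then $\tilde f\ne0$ and $\inn{\tilde f/\|\tilde f\|,f_u}^2\ge\frac34\|f_u\|^2\ge3\epsilon^2$. This has probability at most $\gamma/(3\epsilon^2)$.
\end{proof}

\section{A Matching Algorithm}

Once the filter is approximately known, the rest of the problem is convex. Appendix~\ref{app:regression} contains the routine proof of the following lemma. Throughout this section $0<\epsilon<1$.

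\begin{lemma}\label{lem:regression}
Let $\mathcal W$ be a list of unit-norm filters. Suppose that $\|a\|_1\le\epsilon/4$, or that some member of $\mathcal W$ is within $\epsilon/4$ of $w$. Then $f$ can be properly learned to error $\epsilon$ in time $\poly(n,|\mathcal W|,1/\epsilon)$, using inner product queries of tolerance $\epsilon^2/32$.
\end{lemma}

Our task is thus to produce a short list of candidate filters.

\paragraph{Moments in the Fourier Domain.}
Fix a prime $p\ge q$, an order $\ell$, and a point $\omega\in\frac1N[N]^D$. A \emph{letter} is a pair $\sigma=(g,\iota)\in\Z_p^D\times[d]$. Its \emph{frequency} is $\fr(\sigma)=g$, and its \emph{value} is
\[
z(\sigma)=\sum_{i\in[q]^D}w_{i,\iota}\,\chi\big((\omega/\ell+g/p)\cdot i\big).
\]
A \emph{word} $U$ is a sequence of letters. Its frequency $\fr(U)\in\Z_p^D$ is the sum of their frequencies, its value $z(U)$ is the product of their values, and its \emph{weight} is $|z(U)|$. Every letter has weight at most $\sqrt r$. By Parseval's identity $p^{-D}\sum_\sigma|z(\sigma)|^2=1$, so some letter has weight at least $d^{-1/2}\ge r^{-1/2}$. We call such a letter \emph{heavy}.

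Let $M$ be the order-$\ell$ tensor with entries $M_I=\Ex[y\,H_I(x)]$. By \eqref{eq:hermite-tensor},
\[
M=c_\ell(b)\sum_ja_j\,(w^{(j)})^{\otimes\ell}.
\]
An entry vanishes unless all of $I$ lies in one patch, so at most $nr^\ell$ entries need to be estimated.

For $\sigma=(g,\iota)$, let $v_\sigma\in\mathbb C^n$ have entry $\chi((\omega/\ell+g/p)\cdot i)$ at each position $(i,\iota)$, and zero elsewhere. With the bilinear dot product, $v_\sigma\cdot w^{(j)}=\chi((\omega/\ell+g/p)\cdot j)\,z(\sigma)$. Hence every word $U=\sigma_1\cdots\sigma_\ell$ of frequency zero satisfies
\begin{equation}\label{eq:moments}
M(v_{\sigma_1},\dots,v_{\sigma_\ell})=\alpha\,z(U),\qquad\text{where }\ \alpha=c_\ell(b)\sum_ja_j\chi(\omega\cdot j).
\end{equation}
The output weights and the bias enter only through the scalar $\alpha$. The next definition gives a condition under which these products determine the filter stably.

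\begin{definition}[Spread spectrum]
For $0<\beta_0\le1$, we say that $z$ is \emph{$(L,\beta_0)$-spread} if there is a length $L_0\le L$ such that every $g\in\Z_p^D$ is the frequency of a word of length $L_0$ and weight at least $\beta_0$.
\end{definition}

\paragraph{An Uncertainty Principle.}
We show that every filter has a spread spectrum, beginning with one variable.

\begin{lemma}\label{lem:uncertainty}
Let $T=2^J\ge2$ and let $p\ge12qT$ be prime. Let $P\neq0$ be a complex polynomial of degree at most $q$, with maximum modulus $\|P\|_\infty$ on the unit circle. There is $L\le4T$ such that every element of $\Z_p$ can be written as $g_1+\dots+g_L$ with
\[
\prod_{i=1}^L|P(\chi(g_i/p))|\ge\|P\|_\infty^L\,e^{-328q/J}.
\]
\end{lemma}

\begin{proof}
Scale so that $\|P\|_\infty=1$, and let $\rho=e^{-1/T}$. The function $P(\zeta)/\zeta^q$ is holomorphic on $|\zeta|\ge\rho$, including at infinity. By the maximum principle there is $\theta_0$ with $|P(\rho\chi(\theta_0))|\ge\rho^q=e^{-q/T}$. Let $F(\theta)=-\log|P(\chi(\theta_0+\theta))|\ge0$. Since $\log|P|$ is subharmonic, the Poisson inequality gives
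\[
\int_{-1/2}^{1/2}\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(\pi\theta)}\,F(\theta)\,d\theta\le\frac qT.
\]
For $t\in\{2,4,\dots,T\}$, let $A_t=\{\theta:1/(2t)<|\theta|\le1/t\}$. These $J$ sets are disjoint, and $A_t$ has measure $1/t$. The numerator of the kernel is at least $1/T$. On $A_t$ its denominator is at most $(1+4\pi^2)/t^2\le41/t^2$. Therefore $\sum_tt^2\int_{A_t}F\le41q$, and we may fix $t$ with $\int_{A_t}F\le41q/(Jt^2)$. By Markov's inequality, the set
\[
B=\big\{\theta\in\R/\Z:\ |P(\chi(\theta))|\ge e^{-82q/(Jt)}\big\}
\]
has measure at least $1/(2t)$.

The boundary points of $B$ are zeros of a nonzero trigonometric polynomial of degree at most $q$. So $B$ is a union of at most $2q$ arcs. The set $S=\{g\in\Z_p:g/p\in B\}$ therefore satisfies
\[
|S|\ge\frac p{2t}-2q\ge\frac p{4t}+1.
\]
By Cauchy--Davenport, every residue is a sum of $L=4t$ elements of $S$. The corresponding product is at least $e^{-4t\cdot82q/(Jt)}=e^{-328q/J}$.
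\end{proof}

\begin{corollary}\label{cor:spread}
If $T=2^J\ge2$ and $p\ge12qT$, then $z$ is $(4DT,\ r^{-2DT}e^{-328Dq/J})$-spread for every unit-norm filter and all $\ell$ and $\omega$.
\end{corollary}

\begin{proof}
Let $(g^*,\iota)$ be a heavy letter. For each axis $i$ we can write $z(g^*+t\be_i,\iota)=P_i(\chi(t/p))$, where $P_i$ has degree less than $q$ and $|P_i(1)|\ge r^{-1/2}$. By Lemma~\ref{lem:uncertainty} there is $L_i\le4T$ such that, for every $t\in\Z_p$, some word of length $L_i$ has frequency $L_ig^*+t\be_i$ and weight at least $r^{-2T}e^{-328q/J}$. Concatenating one such word per axis produces every frequency.
\end{proof}

\paragraph{Recovering the Filter.}
We now invert \eqref{eq:moments}. The spread condition allows us to divide only by quantities that are not too small.

\begin{lemma}\label{lem:recovery}
Let $z$ be $(L,\beta_0)$-spread and let $\ell\ge3L$. Put $\beta=\beta_0r^{-\ell}$ and $\delta=\epsilon\beta^{36}/(100Dp)$. Suppose that for every word $U$ of length $\ell$ and frequency zero we are given $Y(U)$ with
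\[
|Y(U)-\alpha z(U)|\le|\alpha|\delta,
\]
where $\alpha\ne0$ is unknown. Then in time $\poly((dp^D)^\ell,1/\epsilon)$ we can list unit vectors, one of which is within $\epsilon$ of $w$.
\end{lemma}

\begin{proof}
Note that $\beta\le1/8$. We use two facts.
\begin{itemize}
\item[(i)] Every word of length at most $\ell$ has weight at most $1/\beta$.
\item[(ii)] For every length between $L$ and $\ell$, every frequency is attained by a word of that length with weight at least $\beta$.
\end{itemize}
The first holds because letters have weight at most $\sqrt r$. For the second, append copies of a fixed heavy letter, which shifts all frequencies by the same amount.

\emph{Step 1: reference words.} For each $g\in\Z_p^D$, consider the words of length $\ell$ and frequency zero whose first $L$ letters have frequency $g$. Choose one that maximizes $|Y|$, and let $U_g$ be its first $L$ letters. By (ii), some candidate has weight at least $\beta^2$, so the chosen word has weight at least $\beta^2-2\delta\ge\beta^3$. By (i), $|z(U_g)|\ge\beta^4$. In the same way, the first letter $\sigma^*$ of $U_0$ has weight at least $\beta^4$.

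\emph{Step 2: comparing two words.} Let $X,X'$ have the same frequency and the same length, at most $2L$, and suppose $|z(X)|\ge\beta^8$. Put $\varrho=z(X')/z(X)$, so that $|\varrho|\le\beta^{-9}$. Among the words $V$ for which $XV$ has length $\ell$ and frequency zero, choose one that maximizes $|Y(XV)|$. By (ii),
\[
|Y(XV)|\ge|\alpha|(\beta^9-\delta)\ge|\alpha|\beta^{10}.
\]
Also $|Y(X'V)-\varrho Y(XV)|\le|\alpha|\delta(1+|\varrho|)\le|\alpha|\delta\beta^{-10}$. So $Y(X'V)/Y(XV)$ is within $\delta\beta^{-20}$ of $\varrho$.

Let $\eta=\delta\beta^{-29}$. If also $|z(X')|\ge\beta^8$, then $|\varrho|\ge\beta^9$, and the estimate equals $\varrho e^\zeta$ for a complex $\zeta$ with $|\zeta|\le2\eta$. We then say that it has \emph{logarithmic error} at most $2\eta$.

\emph{Step 3: values of the reference words.} Let $R_g=z(U_g)/z(U_0)$. Comparing $X=U_gU_{\be_i}$ with $X'=U_{g+\be_i}U_0$ estimates
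\[
\varrho_{g,i}=\frac{R_{g+\be_i}}{R_gR_{\be_i}}
\]
with logarithmic error at most $2\eta$. Around a cycle these ratios telescope:
\[
\prod_{t=0}^{p-1}\varrho_{t\be_i,i}=R_{\be_i}^{-p}.
\]
Hence one of the $p$-th roots of the reciprocal of the estimated product approximates $R_{\be_i}$ with logarithmic error at most $2\eta$. We try all $p^D$ choices of roots and analyze the correct one. Starting from $R_0=1$, the recursion $R_{g+\be_i}=\varrho_{g,i}R_{\be_i}R_g$ reaches every $g$ in at most $Dp$ steps. It gives every $R_g$ with logarithmic error at most $4Dp\eta\le1/2$.

\emph{Step 4: values of the letters.} For a letter $\sigma$, let $g=\fr(\sigma^*)-\fr(\sigma)$. Comparing $X=\sigma^*U_0$ with $X'=\sigma U_g$ estimates $R_g\,z(\sigma)/z(\sigma^*)$ with additive error at most $\eta$. Divide by the estimate of $R_g$ and call the result $\tilde z(\sigma)$. Since $|R_g|\ge\beta^5$ and $|z(\sigma)/z(\sigma^*)|\le\beta^{-5}$,
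\[
\Big|\tilde z(\sigma)-\frac{z(\sigma)}{z(\sigma^*)}\Big|\le\beta^{-5}(8Dp\eta+2\eta)\le\frac{\epsilon\beta^2}{10}.
\]

\emph{Step 5: the filter.} For $i\in[q]^D$, let
\begin{equation}\label{eq:inverse}
\tilde w_{i,\iota}=p^{-D}\sum_g\tilde z(g,\iota)\,\chi\big(-(\omega/\ell+g/p)\cdot i\big).
\end{equation}
By Parseval's identity, $\|z(\sigma^*)\tilde w-w\|_2\le\sqrt{rd}\,\epsilon\beta^2/10\le\epsilon/10$. For each $\zeta$ in an $(\epsilon/10)$-net of the unit circle, we list the unit vector in the direction of $\mathrm{Re}(\zeta\tilde w)$. For the $\zeta$ closest to $z(\sigma^*)/|z(\sigma^*)|$, the vector $|z(\sigma^*)|\,\mathrm{Re}(\zeta\tilde w)$ is within $\epsilon/5$ of $w$. Normalizing at most doubles this distance.
\end{proof}

We also run this procedure for parameters that may violate its hypotheses, discarding any branch that divides by zero. Combining the lemmas gives the main upper bound.

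\begin{theorem}\label{thm:upper}
The class $\cC(N,q,d)$ can be properly learned to error $\epsilon$ with time and sample complexity $\poly(n/\epsilon)\,e^{O(\Lambda)}$. The algorithm can also be run with inner product queries, or with statistical queries, whose number and inverse tolerance obey the same bound.
\end{theorem}

\begin{proof}
Let $\lambda=2+q/\log r$, and let $T=2^J$ be the smallest power of two with $T\ge\sqrt\lambda$. Choose a prime $p\in[12qT,24qT]$, so that $p=r^{O(1)}$. Let $L=4DT$ and $\beta_0=r^{-2DT}e^{-328Dq/J}$.

For $\ell\in\{3L,3L+1\}$, estimate the relevant entries of $M$ to a tolerance $\tau$ chosen below. For each $\omega\in\frac1N[N]^D$, compute $Y(U)$ from the left side of \eqref{eq:moments}, and run Lemma~\ref{lem:recovery} with accuracy $\epsilon/4$. Apply Lemma~\ref{lem:regression} to the union of the lists.

If $\|a\|_1\le\epsilon/4$, Lemma~\ref{lem:regression} succeeds for any list. Otherwise, by Parseval's identity, some $\omega$ satisfies $|\sum_ja_j\chi(\omega\cdot j)|\ge\|a\|_2\ge\epsilon/(4\sqrt n)$. By Lemma~\ref{lem:coeff}, one of the two orders then gives $|\alpha|=\Omega(\epsilon\,\ell^{-3/2}n^{-1/2})$. By Corollary~\ref{cor:spread}, $z$ is $(L,\beta_0)$-spread. The error in each $Y(U)$ is at most $nr^\ell\tau$, so Lemma~\ref{lem:recovery} applies for a suitable choice of
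\[
1/\tau=\poly(n/\epsilon)\,r^{O(T)}e^{O(q/J)}.
\]
The number of queries and of arithmetic operations is $\poly(n/\epsilon)\,r^{O(T)}$. Finally, $q/J=O(\Lambda)$, and since $\sqrt\lambda\ge\log\lambda$,
\[
T\log r\le2\sqrt\lambda\log r=\frac{2(2\log r+q)}{\sqrt\lambda}\le4\log r+2\Lambda.
\]
This proves the theorem for inner product queries. Appendix~\ref{app:regression} simulates them with samples or with bounded queries, at a cost polynomial in their number, $1/\tau$ and $3^\ell$.
\end{proof}

\paragraph{One-Dimensional Filters.}
A long filter with few channels admits a faster algorithm, which nearly matches Corollary~\ref{cor:1d-lower}. Either its spectrum is spread, or it has so few large Fourier coefficients that we can guess them.

\begin{theorem}\label{thm:1d-upper}
For $D=1$, Theorem~\ref{thm:upper} also holds with the bound $\poly(n)\,(r/\epsilon)^{O(\sqrt r)}$.
\end{theorem}

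\begin{proof}
Listing the coordinates of the sites in order shows that $\cC(N,q,d)\subseteq\cC(Nd,r,1)$. So, for the purpose of listing filters, we may take $d=1$ and $q=r$. Choose a prime $p\in[r,2r]$ and let $L=\lceil\sqrt p\,\rceil$. As before, we try all $\ell\in\{3L,3L+1\}$ and all $\omega$, and we analyze a pair for which $|\alpha|$ is large. Let $S=\{g\in\Z_p:|z(g)|\ge\epsilon/32\}$.

If $|S|>L$, then by Cauchy--Davenport every residue is a sum of $L$ elements of $S$. Thus $z$ is $(L,(\epsilon/32)^L)$-spread, and Lemma~\ref{lem:recovery} lists a good filter within the claimed bound.

If $|S|\le L$, set $z$ to zero outside $S$, and on $S$ round its real and imaginary parts to the nearest multiples of $\epsilon/32$. Each value changes by at most $\epsilon/32$. Applying \eqref{eq:inverse}, taking real parts and normalizing then gives a vector within $\epsilon/16$ of $w$. There are only $(r/\epsilon)^{O(L)}$ possible rounded spectra, and we enumerate them.

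The algorithm forms both lists and applies Lemma~\ref{lem:regression} in the original class.
\end{proof}

\appendix

\section{Hermite coefficients and the norms of the hard networks}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Let $\varphi$ be the standard Gaussian density. For $t\ge2$ we have $H_t\varphi=(H_{t-2}\varphi)''/\sqrt{t(t-1)}$. Integrating by parts twice gives
\[
c_t(b)=\frac{\varphi(b)H_{t-2}(-b)}{\sqrt{t(t-1)}}.
\]
The first claim follows from $H_{2j}(0)^2=\binom{2j}j4^{-j}\ge1/(2j+1)$.

For the second, the Christoffel--Darboux identity states that
\[
\sum_{i=0}^jH_i^2=\sqrt{j+1}\,\big(H_{j+1}'H_j-H_j'H_{j+1}\big).
\]
Substitute $H_{j+1}'=\sqrt{j+1}\,H_j$ and $H_j'(\xi)=\xi H_j(\xi)-\sqrt{j+1}\,H_{j+1}(\xi)$. Since $H_0=1$, we obtain
\[
1\le(j+1)\big(H_j(\xi)^2+H_{j+1}(\xi)^2\big)-\sqrt{j+1}\,\xi H_j(\xi)H_{j+1}(\xi).
\]
For $|\xi|\le1$ the right side is at most $3(j+1)\max\{H_j(\xi)^2,H_{j+1}(\xi)^2\}$. Now take $j=t-2$ and $\xi=-b$.
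\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The upper bound follows from the triangle inequality. For the lower bound, let $\mathsf S$ be the shift on $\ell_2(\Z)$ and let $l\ne0$. The unit vectors $h$ and $\mathsf S^{ql}h$ have disjoint supports, so
\[
\sqrt2=\|h-\mathsf S^{ql}h\|_2\le q\,\|h-\mathsf S^lh\|_2.
\]
Together with $h\ge0$, this gives $0\le\rho_l\le1-q^{-2}$. Also $\|a^*\|_2^2\ge1/(m+1)\ge1/q$. Separating the diagonal terms of $E_t$ in \eqref{eq:expansion}, for $t\ge2q^3$ we get
\[
E_t\ge\frac1q-(1-q^{-2})^t\ge\frac1q-e^{-2q}\ge\frac1{2q}.
\]
All the $E_t$ are non-negative by \eqref{eq:Et}. Lemma~\ref{lem:coeff} therefore gives
\[
\|f_u\|^2\ge\frac1{2q^2}\sum_{\substack{t\ge2q^3\\ t\text{ even}}}\frac1{2\pi t^3}\ge\frac1{8\pi q^2}\int_{2q^3}^\infty\frac{dt}{t^3}=\frac1{64\pi q^8}\ge\frac1{225q^8}.\qedhere
\]
\end{proof}

\section{Fitting the output layer and simulating queries}\label{app:regression}

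\begin{proof}[Proof of Lemma~\ref{lem:regression}]
If $\mathcal W$ is empty, add any unit vector to it. Consider each $\tilde w\in\mathcal W$ together with each $\tilde b$ in an $(\epsilon/4)$-net of $[-1,1]$. The features $\phi_j(x)=\relu(\tilde w^{(j)}\cdot x+\tilde b)$ have norm at most $\sqrt2$. If $\Gamma$ is their Gram matrix, then
\[
\Big\|\sum_j\tilde a_j\phi_j-f\Big\|^2-\|f\|^2=\tilde a^\top\Gamma\tilde a-2\sum_j\tilde a_j\Ex[y\,\phi_j(x)].
\]
Querying $\phi_j/\sqrt2$ gives each $\Ex[y\,\phi_j]$ to within $\epsilon^2/16$. Replace $\Gamma$ by the empirical Gram matrix on polynomially many Gaussian inputs drawn by the learner. This matrix is positive semidefinite, and with probability $0.99$ its entries are within $\epsilon^2/8$ of those of $\Gamma$ for all candidates. The estimated objective is then convex, and accurate to $\epsilon^2/4$ on the set $\|\tilde a\|_1\le1$. We minimize it over this set to accuracy $\epsilon^2/4$ and return the best candidate.

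Some candidate network is within $\epsilon/2$ of $f$. If $\|a\|_1\le\epsilon/4$, take $\tilde a=0$. Otherwise take $\tilde a=a$ with the closest $\tilde w$ and $\tilde b$, and use that the ReLU is $1$-Lipschitz. The squared error of the output is therefore at most $\epsilon^2/4+2\cdot\epsilon^2/4+\epsilon^2/4=\epsilon^2$.
\end{proof}

It remains to simulate inner product queries. Each query $g$ in our algorithms has $\|g\|_{L_4}\le3^{\ell/2}$, where $\ell\ge3$ is the largest order used. Also $\|f\|_{L_4}\le3^{1/4}+1$. Hence
\[
\Ex[y^2g(x)^2]\le\Ex[(1+f^2)g^2]\le V:=7\cdot3^\ell.
\]
The queries come in two rounds, one for the tensors and one for the regression. By Chebyshev's inequality and a union bound, $100QV/\tau^2$ fresh samples answer a round of $Q$ queries to tolerance $\tau$ with probability at least $0.99$.

For bounded queries, clip $y\,g(x)$ to the interval $[-2V/\tau,2V/\tau]$. This changes its mean by at most $\tau/2$. After rescaling to $[-1,1]$, one statistical query of tolerance $\tau^2/(4V)$ suffices.

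\end{document}
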